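# EXACT ADAPTATION OF THE SPIKE-AND-SLAB LASSO POSTERIOR OVER SYMMETRIC CLASSES AND SYMMETRIC NORMS

Claude

*Autonomous unpublished manuscript*

Ročková (2018) stated that the hierarchical Spike-and-Slab LASSO posterior contracts at a multiple of the minimax rate, in Euclidean norm, around nearly black vectors that satisfy a beta-min condition. We show that much more holds once the spike is not allowed to be wider than the slab. The posterior satisfies an oracle inequality with leading constant one at every mean vector. It attains the exact asymptotic minimax radius over *every* solid, permutation-invariant class whose minimax risk diverges and is negligible relative to the norm of $(1,\dots,1)$. This is true for all $\ell_q$ norms, $1\le q<\infty$, and for all symmetric norms with a doubling property. Over nearly black vectors, the posterior is within a factor $2+o(1)$ of minimax in *all* symmetric norms at once, and no procedure achieves a smaller factor. Finally, the restriction on the spike is needed. The original posterior inherits the contraction results below an explicit threshold for the $\ell_1$ norm of the signal, and has squared error at least of order $n$ above it.

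*MSC2020 subject classifications.* Primary 62C20; secondary 62F15.

*Key words and phrases.* Exact minimax constant, oracle inequality, posterior contraction, spike-and-slab, symmetric norm.

**1. Normal means beyond the nearly black class.** A posterior distribution is computed without reference to a parameter class or a loss function. Its frequentist guarantees, however, are usually proved for particular classes and losses. This paper asks how many minimax problems a single posterior can solve exactly.

We observe

$$Y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\quad i=1,\dots,n. \tag{1.1}$$

Let $l_0[p;n]$ be the set of vectors with at most $p$ nonzero entries. When $p_n=o(n)$, its minimax squared error is $(2+o(1))p_n\log(n/p_n)$ [8]. Ročková [16] introduced the Spike-and-Slab LASSO (SS-LASSO) prior, a mixture of two Laplace densities. Her main adaptive result [16, Theorem 5.4] concerns a hierarchical version of it. The theorem asserts contraction at squared radius $Mp_n\log(n/p_n)$, for an unspecified $M$, when $p_n\to\infty$ and the nonzero entries exceed a small threshold.

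Rate-optimal contraction for point-mass priors, including weak $\ell_r$ balls, is due to Castillo and van der Vaart [6]. Castillo and Mismer [5] obtained the rate $p_n\log n$ without a beta-min condition for an empirical Bayes SS-LASSO with a Cauchy slab. Belitser and Nurushev [2] proved a Euclidean oracle inequality at every $\beta_0$ for an empirical Bayes posterior, up to constants.

Sharp constants for Bayes procedures have been studied on $l_0[p_n;n]$. Ghosh and Chakrabarti [9] treated posterior means tuned with $p_n$. Song [17] brought the contraction constant arbitrarily close to the optimum in $\ell_2$ and $\ell_1$, using polynomial tails chosen for the desired accuracy. His adaptive version bounds the size of the signals. Wakayama [19] proved sharp minimaxity of several hierarchical posterior means, with unknown variance, under polynomial sparsity and a bound on the signals.

For point estimators, exact constants over strong and weak $\ell_r$ balls are known [7, 20] and can be attained adaptively [1, 12]; see also [18]. The closest frequentist result is that of Jiang and Zhang [12]. Under squared error, their estimator matches the best soft threshold rule vector by vector, and their risk proxy is a relative of the Euclidean case of our benchmark. Rates under unitarily invariant norms are studied in [14], and near-optimal estimation over symmetric norm balls in [15].

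Three questions remain. Can a posterior attain the exact minimax radius without any choice of a sparsity scale? Can it do so for all symmetric losses? Does the prior of [16] have these properties?

Our answers rest on one vector. Write $x^*_1\ge\dots\ge x^*_n$ for the ordered absolute entries of $x$, and define the *profile* $\rho=\rho(\beta_0)$ by

$$\rho_k=\min\{\beta^*_{0k},t_k\},\qquad t_k=\sqrt{2\log(en/k)}. \tag{1.2}$$

The levels $t_k$ are essentially those of false discovery rate thresholding and SLOPE [1, 18]. We show that the error of a posterior draw is dominated by a permutation of $\rho$, up to a small remainder (Theorem 3.1). We then show that $\rho$ is also a lower bound (Theorem 4.1). This identifies the minimax risk of a general symmetric solid class, and the posterior attains it (Theorem 4.2, the main result). For the second question, the exact price of covering all symmetric norms is a factor 2 (Theorems 4.3 and 4.4). For the third, there is a phase transition (Theorem 5.1), which also shows that [16, Theorem 5.4] needs an additional hypothesis.

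Section 2 describes the prior. Section 3 develops the oracle inequality and Section 4 its minimax consequences. Section 5 treats the unmodified prior, and Section 6 contains a discussion. Longer proofs are in the Appendix.

**2. The capped spike-and-slab LASSO prior.** Let $\psi_\lambda(u)=\frac\lambda2e^{-\lambda|u|}$. Fix $\lambda_1>0$ and $\kappa\ge1$. We draw $\theta\sim\mathcal B(1,\kappa n)$ and, given $\theta$, draw $\beta_1,\dots,\beta_n$ independently from

$$\pi_\theta=(1-\theta)\psi_{\lambda_0(\theta)}+\theta\psi_{\lambda_1},\qquad \lambda_0(\theta)=\max\Big\{\frac{1-\theta}{\theta},\lambda_1\Big\}. \tag{2.1}$$

The M-SSL prior of [16] has $\kappa=4$, $\lambda_1<e^{-2}$ and $\lambda_0=(1-\theta)/\theta$. The maximum in (2.1) caps the width of the spike. It matters only when $\theta>\theta_\star=1/(1+\lambda_1)$, an event of prior probability below $e^{-8n}$ for those hyperparameters.

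We write $\Pi(\cdot|Y)$ for the posterior under (2.1). The symbols $\mathsf P$ and $\mathsf E$ refer to drawing $Y$ from (1.1) and then $(\theta,\beta)$ from the posterior, so that $\mathsf P(\cdot)=\mathsf E_{\beta_0}\Pi(\cdot|Y)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail, and put $m_\theta=\pi_\theta*\phi$ and $g=\psi_{\lambda_1}*\phi$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\lambda_1$, $\kappa$ and, where these occur, $q$ and $K$. Inequalities between vectors are coordinatewise, and short vectors are padded with zeros.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. Let $\mathbf 1_k$ be the vector of $k$ ones, put $\Lambda(k)=\|\mathbf 1_k\|$, and normalize so that $\Lambda(1)=1$. Let $T_k(x)=x_1^*+\dots+x_k^*$. We use two standard facts [4, Chapters II and IV].

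(N1) If $T_k(x)\le T_k(z)$ for all $k$, then $\|x\|\le\|z\|$. In particular, $\|x\|\ge\|x\|_1\Lambda(n)/n$. Also $\|Qx\|\le\|x\|$ for every nonnegative matrix $Q$ whose row and column sums are at most one.

(N2) For every $v=v^*$ there is $w=w^*$ with $\langle w,v\rangle=\|v\|$ and $\langle w,x^*\rangle\le\|x\|$ for all $x$.

DEFINITION 2.1. Let $D_hx$ be the concatenation of $h$ copies of $x$. For an integer $K\ge2$, a symmetric norm is *$K$-regular* if $\|D_Kx\|\ge2\|x\|$ whenever $x\in\mathbb R^l$ and $Kl\le n$.

This is a finite-dimensional form of having a finite upper Boyd index. The $\ell_q$ norm and the Lorentz norm $\sum_kk^{1/q-1}x^*_k$ are $K$-regular for $K\ge2^q$. With $\alpha=\log2/\log K$, iterating the definition gives

$$\|x\|\le2h^{-\alpha}\|D_hx\|\quad(x\in\mathbb R^l,\ hl\le n),\qquad \Lambda(k)\le2(k/l)^\alpha\Lambda(l)\quad(k\le l\le n). \tag{2.2}$$

A class $\Theta\subset\mathbb R^n$ is *symmetric solid* if $x\in\Theta$ and $z^*\le x^*$ imply $z\in\Theta$. The minimax risk is

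$$R(\Theta,\|\cdot\|)=\inf_{\hat\beta}\sup_{\beta_0\in\Theta}\mathsf E_{\beta_0}\|\hat\beta-\beta_0\|.$$

By Jensen's inequality, this value is unchanged if randomized estimators, such as posterior draws, are allowed.

**3. Spike-and-slab: The oracle perspective.** Throughout this section, $n\ge1$ and $\beta_0\in\mathbb R^n$ are arbitrary. We must show that large coordinates are not shrunk too much and that small ones contribute little noise.

3.1. *Posterior residuals.* The first property holds for every data vector: the residuals of a posterior draw have tails comparable to those of Gaussian noise.

LEMMA 3.1. *For all $y\in\mathbb R^n$ and $x\ge0$,*

$$\sum_{i=1}^n\Pi\big(|\beta_i-y_i|>\lambda_1+x\,\big|\,y\big)\le Cne^{-x^2/2}.$$

PROOF. See Appendix A.1.2. □

This is an analogue, for the whole hierarchical posterior, of the bounded shrinkage property of Johnstone and Silverman [13]. It is proved by integrating by parts in $\theta$. No lower bound on $\theta$ is required, so no assumption on signal strength enters.

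3.2. *Effective dimension.* Let $\mu_0\in(0,1/4]$ be the constant, depending only on $\lambda_1$, that is fixed after Lemma A.1. Define

$$s=\max\big\{1,\#\{i:|\beta_{0i}|>\mu_0\}\big\},\qquad A=\{i:|\beta_{0i}|>t_s/4\},$$

$$N=\max\big\{|A|,\lceil s(s/n)^{1/32}\rceil\big\}.$$

Since $t_s/4>\mu_0$, we have $1\le N\le s$. Thus $N$ counts the large coordinates and, when $s/n$ is small, only a small fraction of the moderate ones.

LEMMA 3.2. *For all $x>0$, we have $\mathsf P(n\theta>xN)\le Ce^{-x/8}$.*

PROOF. See Appendix A.1.3. □

LEMMA 3.3. *For every $q\ge1$,*

$$\mathsf E\sum_{i\notin A}\big(|\beta_i-\beta_{0i}|-|\beta_{0i}|\big)_+^q\le CN.$$

PROOF. See Appendix A.1.4. □

3.3. *A sharp oracle inequality.* These lemmas yield a description of the error that does not refer to a loss function.

THEOREM 3.1. *Consider the model (1.1) with the prior (2.1). For every $\beta_0\in\mathbb R^n$ there are nonnegative random vectors $b$ and $\xi$ such that*

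$$|\beta-\beta_0|\le b+\xi,\qquad b^*\le\rho(\beta_0),\qquad \mathsf E\|\xi\|_q^q\le CN\quad\text{for every }q\ge1.$$

PROOF. See Appendix A.1.5. □

COROLLARY 3.1. *For each $K$ and $\beta_0$ there is a random variable $V\ge0$ with $\mathsf EV\le C$ such that, simultaneously for all $K$-regular norms,*

$$\|\beta-\beta_0\|\le\|\rho\|+V\Big(1+\frac{\|\rho\|}{t_s}\Big).$$

PROOF. See Appendix A.1.6. □

In the setting of [16, Theorem 5.4], we obtain the following.

COROLLARY 3.2. *For all $1\le p\le n$ and $x>0$,*

$$\sup_{\beta_0\in l_0[p;n]}\mathsf E_{\beta_0}\Pi\Big(\|\beta-\beta_0\|_2>\sqrt{2p\log(n/p)}+x\sqrt p\ \Big|\ Y\Big)\le\frac{C}{x^2}.$$

PROOF. Here $N\le p$. Since $p!\ge(p/e)^p$, we have $\|\rho\|_2^2\le\sum_{k\le p}t_k^2\le2p\log(n/p)+4p$. Apply Markov's inequality to $(2\sqrt p+\|\xi\|_2)^2$. □

Hence every $M>2$ works, uniformly over $l_0[p_n;n]$, whenever $1\le p_n=o(n)$. Neither a beta-min condition nor $p_n\to\infty$ is needed.

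**4. Spike-and-slab: The minimax perspective.**

4.1. *Exact concentration over symmetric classes.* We first show that the benchmark $\|\rho\|$ cannot be lowered, whatever the shape of the profile.

THEOREM 4.1. *For every $\eta>0$ and $K$ there is $\delta>0$ with the following property. For all $n$, all $K$-regular norms and all profiles $\rho$ with $\|\rho\|\le\delta\Lambda(n)$,*

$$R\big(\{x:x^*\le\rho\},\|\cdot\|\big)\ge(1-\eta)\|\rho\|.$$

PROOF. See Appendix A.2.1. □

We can now state the main result.

THEOREM 4.2. *Consider the model (1.1) with the prior (2.1), and fix $K$. For each $n$, let $\Theta_n\subset\mathbb R^n$ be a symmetric solid class and let $\|\cdot\|$ be a $K$-regular norm on $\mathbb R^n$. Put*

$$R_n=R(\Theta_n,\|\cdot\|),\qquad r_n=\sup_{\beta_0\in\Theta_n}\|\rho(\beta_0)\|.$$

*Assume that $R_n\to\infty$ and $R_n=o(\Lambda(n))$, or that $r_n$ has these two properties. Then:*

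(i) *$R_n\sim r_n\sim\sup_{\beta_0\in\Theta_n}\mathsf E_{\beta_0}\int\|\beta-\beta_0\|\,d\Pi(\beta|Y)$.*

(ii) *For every $\eta>0$,*

$$\sup_{\beta_0\in\Theta_n}\mathsf E_{\beta_0}\Pi\big(\|\beta-\beta_0\|>(1+\eta)R_n\,\big|\,Y\big)\to0.$$

(iii) *For no $\eta\in(0,1)$ does any sequence of data-dependent distributions satisfy* (ii) *with $1-\eta$ in place of $1+\eta$.*

PROOF. Suppose the assumption holds for $R_n$, and let $\delta$ be small enough for Theorem 4.1 with $\eta=1/2$. If $r_n>\delta\Lambda(n)$, scaling down a member of $\Theta_n$ gives a member with $\|\rho\|=\delta\Lambda(n)$. Then $R_n\ge\delta\Lambda(n)/2$, which fails for large $n$. As $\delta$ can be arbitrarily small, $r_n=o(\Lambda(n))$. Corollary 3.1 gives $R_n\le C(1+r_n)$, so $r_n\to\infty$. We may therefore assume that $r_n$ has both properties.

Theorem 4.1 gives $R_n\ge(1-o(1))r_n$. If $s\ge2$, then (N1) gives $\mu_0s/n\le\|\rho\|_1/n\le r_n/\Lambda(n)$. Hence $t_s\to\infty$ uniformly over $\Theta_n$, and Corollary 3.1 yields

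$$\sup_{\beta_0\in\Theta_n}\mathsf E\big(\|\beta-\beta_0\|-r_n\big)_+=o(r_n).$$

This proves (i) and (ii).

For (iii), choose profiles of members of $\Theta_n$ with $\|\rho\|\sim r_n$. Take a draw from the supposed distribution, and replace it by zero if its norm exceeds $2r_n$. On $\{x:x^*\le\rho\}$, the loss is always at most $3r_n$, and it is at most $(1-\eta)R_n$ with probability tending to one uniformly. This contradicts Theorem 4.1. □

REMARK 4.1. For $\ell_q$ loss, $1\le q<\infty$, the theorem covers the whole range $1\ll R_n^q\ll n$ and gives

$$R_n^q\sim\sup_{\beta_0\in\Theta_n}\sum_{k=1}^n\min\big\{(\beta^*_{0k})^2,\,2\log(en/k)\big\}^{q/2}.$$

Nearly black classes, strong and weak $\ell_r$ balls and Orlicz balls are all symmetric solid, as are their unions and intersections. By Theorem 3.1 and (A.5), the maximal value of $\mathsf E\|\beta-\beta_0\|_q^q$ has the same asymptotics. By Jensen's inequality, the posterior mean is exactly minimax too.

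4.2. *Adapting to an unknown loss.* The supremum norm is not $K$-regular for any $K\le n$. To include it, and every other symmetric norm, we return to nearly black vectors. For $k\le p=p_n$, put

$$u_k=\sqrt{2\log(ep/k)},\qquad v=(t_k+u_k)_{k\le p}.$$

THEOREM 4.3. *Let $p_n\to\infty$ and $p_n=o(n)$. Uniformly over all symmetric norms,*

$$\big(\tfrac12-o(1)\big)\|v\|\le R(l_0[p_n;n],\|\cdot\|)\le(1+o(1))\|v\|.$$

*Moreover, under the prior (2.1), for every $\eta>0$,*

$$\sup_{\beta_0\in l_0[p_n;n]}\mathsf E_{\beta_0}\Pi\Big(\sup_{\|\cdot\|}\frac{\|\beta-\beta_0\|}{R(l_0[p_n;n],\|\cdot\|)}>2+\eta\ \Big|\ Y\Big)\to0,$$

*where the inner supremum runs over all symmetric norms.*

PROOF. See Appendix A.2.2. □

Two norms suffice to show that no method improves on the constant 2. Write $R^{(2)}$ and $R^{(\infty)}$ for the minimax risks of $l_0[p_n;n]$ in $\ell_2$ and $\ell_\infty$.

THEOREM 4.4. *Let $p_n\ge1$ and $\log p_n=o(\log n)$. Fix $M<\infty$ and $a<2$. For every sequence of randomized estimators,*

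$$\inf_{\beta_0\in l_0[p_n;n]}\mathsf P_{\beta_0}\big(\|\hat\beta-\beta_0\|_2\le MR^{(2)}\ \text{ and }\ \|\hat\beta-\beta_0\|_\infty\le aR^{(\infty)}\big)\to0.$$

PROOF. See Appendix A.2.3. □

In particular, no prior satisfies Theorem 4.2 for all symmetric norms.

**5. Removing the cap.** Let $\widetilde\Pi$ and $\tilde m_\theta$ be the posterior and the marginal density under the original choice $\lambda_0=(1-\theta)/\theta$. For $\theta>\theta_\star$ the spike has the heavier tail, so very large observations favor such $\theta$. The gain in log likelihood per unit of signal is $\Delta(\theta)$ and the cost per coordinate is $I(\theta)$, where

$$\Delta(\theta)=\lambda_1-\frac{1-\theta}\theta,\qquad I(\theta)=\kappa\log\frac1{1-\theta}+\mathrm{KL}(\theta),\qquad \mathrm{KL}(\theta)=\int\phi\log\frac{\phi}{\tilde m_\theta}.$$

Define

$$c_\star=\inf_{\theta_\star<\theta<1}\frac{I(\theta)}{\Delta(\theta)},\qquad\text{so that}\qquad \frac\kappa{\lambda_1}\log\Big(1+\frac1{\lambda_1}\Big)\le c_\star<\infty.$$

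THEOREM 5.1. *Consider a sequence of mean vectors with $\sum_i\min\{|\beta_{0i}|,1\}=o(n)$.*

(i) *If $\limsup\|\beta_0\|_1/n<c_\star$, then $\mathsf E_{\beta_0}\|\widetilde\Pi(\cdot|Y)-\Pi(\cdot|Y)\|_{\rm TV}\to0$.*

(ii) *If $\liminf\|\beta_0\|_1/n>c_\star$, then $\mathsf E_{\beta_0}\widetilde\Pi(\|\beta-\beta_0\|_2^2\ge cn\,|\,Y)\to1$ for some $c>0$.*

PROOF. See Appendix A.3. □

Since $\sum_i\min\{|\beta_{0i}|,1\}\le\|\rho\|_1\le n\|\rho\|/\Lambda(n)$, the hypothesis holds throughout the classes of Theorem 4.2, and it clearly holds in Theorem 4.3. Fix $a<c_\star$. The contraction statements of both theorems then hold for the unmodified prior, uniformly over the members with $\|\beta_0\|_1\le an$.

REMARK 5.1. A vector with $p_n$ entries equal to $n$ and the rest zero, where $p_n\to\infty$ and $p_n=o(n)$, satisfies the assumptions of [16, Theorem 5.4]. By (ii), it violates the conclusion. The proof of [16, Lemma 5.4] uses that the conditional slab probability increases with $|\beta_i|$, and this is reversed when $\lambda_0<\lambda_1$. Either the cap or the bound on $\|\beta_0\|_1$ restores the theorem.

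**6. Discussion.** With fixed hyperparameters, the capped SS-LASSO posterior solves the minimax problem to first order for all the classes and norms of Theorem 4.2. On nearly black vectors it also attains the best constant that can hold for all symmetric norms. Polynomial tails are not needed for either property.

We have assumed a known noise variance. We do not treat the boundary case $\|\beta_0\|_1\sim c_\star n$ or losses $\ell_q$ with $q<1$, and we make no claim about second-order terms of the minimax risk, for which see [10].

## APPENDIX

**A.1. Proofs of Section 3.** Given $(Y,\theta)$, the $\beta_i$ are independent with densities $\phi(Y_i-u)\pi_\theta(u)/m_\theta(Y_i)$. Since $\theta\ge1/(1+\lambda_0)$ and $\lambda_0\ge\lambda_1$, we have

$$1/\lambda_0(\theta)\le C\theta,\qquad0<\theta\le1. \tag{A.1}$$

A.1.1. *Three auxiliary lemmas.*

LEMMA A.1. *The following hold uniformly in $\theta\in(0,1)$ and $y\in\mathbb R$.*

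(a) *$g(y)\asymp e^{-\lambda_1|y|}$ and $m_\theta(y)\asymp\phi(y)+\theta g(y)$.*

(b) *For $\theta\le1/2$, we have $m_\theta(y)\ge e^{-10\theta}\phi(y)$. If also $\theta\ne\theta_\star$, then $\partial_\theta\log m_\theta(y)\ge g(y)/m_\theta(y)-10$.*

(c) *For $q\ge1$, $\int|u|^qe^{\lambda_1|u|/2}\pi_\theta(u)\,du\le C\theta$. Moreover, $m_\theta(y)/\phi(y)\le1+C\theta e^{y^2}$. If $X\sim\mathcal N(\mu,1)$ with $|\mu|\le\lambda_1/2$, then $\mathsf E[m_\theta(X)/\phi(X)]\le1+C\mu^2\theta$.*

PROOF. We begin with (b). Let $f_\lambda=\psi_\lambda*\phi$, so that

$$\frac{f_\lambda(y)}{\phi(y)}=\lambda\int_0^\infty e^{-\lambda u-u^2/2}\cosh(uy)\,du.$$

Let $E_y$ be expectation for a variable $U$ with density proportional to this integrand. Then $\partial_\lambda\log f_\lambda(y)=1/\lambda-E_yU$. Because $\cosh(uy)$ is nondecreasing in $u$, we have $E_yU\ge E_0U$. Integration by parts gives $\lambda E_0U=1-E_0U^2$, and comparison with the exponential law gives $E_0U^2\le2/\lambda^2$. Hence $\partial_\lambda\log f_\lambda\le2/\lambda^3$.

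For $\theta\le1/2$, it follows that $\partial_\theta\log f_{\lambda_0(\theta)}\ge-2\theta/(1-\theta)^3\ge-8$; the derivative is zero when $\theta>\theta_\star$. Therefore

$$\partial_\theta m_\theta\ge g-10(1-\theta)f_{\lambda_0}\ge g-10m_\theta.$$

Since $m_\theta\to\phi$ as $\theta\to0$, (b) follows.

The estimate for $g$ in (a) follows from $\big||y-u|-|y|\big|\le|u|$. We always have $m_\theta\ge\theta g$. Also $m_\theta\ge c\phi$, by (b) if $\theta\le1/2$ and by $\phi\le Cg$ otherwise. For the upper bound, we show $f_{\lambda_0}\le C(\phi+\theta g)$.

- If $\lambda_0\le\lambda_1+1$, then $f_{\lambda_0}\le Cg$, and $\theta\ge c$ by (A.1).
- If $|y|\le\lambda_0/2$, then $f_{\lambda_0}(y)/\phi(y)\le\int e^{uy}\psi_{\lambda_0}(u)\,du\le4/3$.
- Otherwise, $\psi_{\lambda_0}(u)\le\lambda_0e^{-(\lambda_1+1)|u|}$ and $|y|>\lambda_0/2$. Thus $f_{\lambda_0}(y)\le C\lambda_0e^{-\lambda_0/2}e^{-\lambda_1|y|}\le C\theta g(y)$, by (A.1).

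In (c), the first integral is at most $C(\lambda_0^{-q}+\theta)\le C\theta$. For the other two claims, write

$$\frac{m_\theta(y)}{\phi(y)}=\int e^{-u^2/2}\cosh(uy)\pi_\theta(u)\,du,\qquad \mathsf E\frac{m_\theta(X)}{\phi(X)}=\int\cosh(u\mu)\pi_\theta(u)\,du.$$

Now use $\cosh x\le1+x^2e^{|x|}/2$, the inequality $|uy|-u^2/2\le y^2/2$, and the first claim with $q=2$. □

We fix $0<\mu_0\le\min\{\lambda_1,1\}/4$ so small that the last bound in (c) is at most $1+\theta/4$ for $|\mu|\le\mu_0$. The complement of $A$ splits into

$$B=\{i:\mu_0<|\beta_{0i}|\le t_s/4\},\qquad Z=\{i:|\beta_{0i}|\le\mu_0\},$$

and $|B|\le s$. Let $\zeta_i$ be the distance from $\beta_i$ to the segment with endpoints $0$ and $Y_i$. Then

$$|\beta_i-\beta_{0i}|\le|\beta_{0i}|+|\varepsilon_i|+\zeta_i,\qquad\zeta_i\le|\beta_i|. \tag{A.2}$$

LEMMA A.2. *For $a,x\ge0$, we have $\Pi(\zeta_i>a+x|Y,\theta)\le e^{-x^2/2}\,\Pi(\zeta_i>a|Y,\theta)$.*

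PROOF. By symmetry, take $y=Y_i\ge0$. At distance $z>0$ from the segment, the conditional density is proportional to $\phi(z)\pi_\theta(y+z)$ on the right and to $\phi(y+z)\pi_\theta(z)$ on the left. Each is $e^{-z^2/2}$ times a nonincreasing function. Replacing $z$ by $z+x$ therefore multiplies it by at most $e^{-x^2/2}$. Integrate over $z>a$. □

The next bound is of the kind used in the analysis of SLOPE [3].

LEMMA A.3. *Let $1\le l\le n$. Suppose that a random vector $z\in\mathbb R^n$ satisfies $\mathsf E\#\{i:|z_i|>a+x\}\le a'le^{-x^2/2}$ for all $x\ge0$. Then each moment of*

$$W=\max_{k\le l}\Big(z_k^*-\sqrt{2\log(el/k)}\Big)_+$$

*is bounded in terms of $a$, $a'$ and its order.*

PROOF. Put $x_j=\sqrt{2j\log2}$ for $j\ge0$. Suppose that $W>a+x$ and that the maximum is attained at $k\in(l2^{-j-1},l2^{-j}]$. Then more than $l2^{-j-1}$ entries of $|z|$ exceed $a+x+x_j$. By Markov's inequality, for $x\ge1$,

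$$\mathsf P(W>a+x)\le\sum_{j\ge0}a'2^{j+1}e^{-(x+x_j)^2/2}\le2a'e^{-x^2/2}\sum_{j\ge0}e^{-x_j}.$$

The last series converges. □

A.1.2. *Proof of Lemma 3.1.* For $\lambda\ge\lambda_1$ and scalar $y$,

$$e^{\lambda_1|y|}\int_{|u-y|>\lambda_1+x}\phi(y-u)\psi_\lambda(u)\,du\le C\int_{|u-y|>\lambda_1+x}\phi(|u-y|-\lambda_1)\cdot e^{\lambda_1|u|}\psi_\lambda(u)\,du.$$

On this domain, both the supremum and the integral of the first factor are at most $Ce^{-x^2/2}$. The second factor is bounded by $\lambda_1$ if $\lambda\le2\lambda_1$, and has integral at most 2 if $\lambda\ge2\lambda_1$. Applying this to both components of $\pi_\theta$ gives

$$\Pi(|\beta_i-y_i|>\lambda_1+x\,|\,y,\theta)\le Ce^{-x^2/2}g(y_i)/m_\theta(y_i).$$

It remains to show that $H(\theta)=\sum_ig(y_i)/m_\theta(y_i)$ has posterior mean at most $Cn$.

Let $f$ be the posterior density of $\theta$. It is locally Lipschitz on $(0,1)$. Lemma A.1(b) gives $f'\ge(H-(10+2\kappa)n)f$ almost everywhere on $(0,1/2)$. For $0<a<1/4$,

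$$\frac12\int_a^{1/4}Hf\le\int_a^{1/2}(1-2\theta)Hf\le Cn+\int_a^{1/2}(1-2\theta)f'\le Cn+2.$$

The last step is an integration by parts, whose boundary term $-(1-2a)f(a)$ is negative. Let $a\to0$. On $\theta>1/4$, use $H\le n/\theta\le4n$. □

A.1.3. *Proof of Lemma 3.2.* As in [6], we bound the numerator and denominator of the posterior separately. Let $c_0\le1/4$ be a small constant, chosen below. If $s\ge c_0n$, then $N\ge cn$ and the claim is trivial. Assume $s<c_0n$ and put $\theta_0=N/n$.

The prior mass of $[\theta_0,2\theta_0]$ is at least $\kappa N(1-2\theta_0)^{\kappa n}\ge e^{-4\kappa N}$. On this interval, $m_\theta\ge e^{-10\theta_0}m_{\theta_0}$ by Lemma A.1(b). The prior density is everywhere at most $\kappa ne^{1-n\theta}$. Hence, for $x\ge1$,

$$\mathsf P(n\theta>xN)\le e^{CN}\int_{x\theta_0<\theta<1}\prod_{i=1}^n\mathsf E\Big[\frac{m_\theta(Y_i)}{m_{\theta_0}(Y_i)}\Big]\,ne^{-n\theta}\,d\theta. \tag{A.3}$$

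For $\theta\ge\theta_0$, Lemma A.1 bounds the ratio both by $C\theta/\theta_0$ and by $e^{10\theta_0}m_\theta/\phi$. For $i\in A$ we use the first bound. For $i\in Z$, the second gives expectation at most $e^{10\theta_0+\theta/4}$.

For $i\in B$, use the second bound when $|Y_i|\le t_s/2$ and the first otherwise. The latter case forces $|\varepsilon_i|>t_s/4$, which has probability at most $(s/n)^{1/16}$. Since $N\ge s(s/n)^{1/32}$, the expectation is at most

$$e^{10\theta_0}\Big\{1+C\theta\Big(\frac{en}s\Big)^{1/2}+\frac{Cn\theta}N\Big(\frac sn\Big)^{1/16}\Big\}\le e^{10\theta_0}\Big\{1+\frac{Cn\theta}s\,c_0^{1/32}\Big\}.$$

Choose $c_0$ so that this is at most $e^{10\theta_0+n\theta/(4s)}$.

As $|A|\le N$, the product in (A.3) is at most $e^{CN}(n\theta/N)^Ne^{n\theta/2}$. Substitute $z=n\theta/N$ and use $ze^{-z/4}\le2$ to get

$$\mathsf P(n\theta>xN)\le e^{C_1N}\int_x^\infty Ne^{-Nz/4}\,dz=4e^{N(C_1-x/4)}$$

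for a constant $C_1\ge1$. This is at most $4e^{-x/8}$ when $x\ge8C_1$. Smaller $x$ are covered by enlarging $C$. □

A.1.4. *Proof of Lemma 3.3.* For $i\notin A$, put $\xi_i=(|\beta_i-\beta_{0i}|-|\beta_{0i}|)_+$. Then $\xi_i\le|\beta_i|$, and $\xi_i\le|\varepsilon_i|+\zeta_i$ by (A.2). For $\vartheta>0$, define

$$G_{i,q}(\vartheta)=\sup_{\theta\le\vartheta}\mathsf E[\xi_i^q\,|\,Y_i,\theta].$$

These variables are independent over $i$. We claim that

$$\sum_{i\notin A}\mathsf EG_{i,q}(\vartheta)\le C(n\vartheta+N). \tag{A.4}$$

It suffices to consider $\vartheta\le1$. Since $m_\theta\ge c\phi$,

$$\mathsf E\big[|\beta_i|^q\,\big|\,Y_i,\theta\big]\le C\int|u|^q\pi_\theta(u)e^{uY_i-u^2/2}\,du.$$

Let $i\in Z$ and $\bar\lambda=\lambda_0(\vartheta)$. For $\theta\le\vartheta$, we have $|u|\pi_\theta(u)\le e^{-\bar\lambda|u|/2}+\vartheta|u|\psi_{\lambda_1}(u)$. Also $\mathsf Ee^{uY_i-u^2/2}\le e^{\lambda_1|u|/4}$. Thus $\mathsf EG_{i,q}(\vartheta)\le C(\bar\lambda^{-q}+\vartheta)\le C\vartheta$, by (A.1).

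Let $i\in B$. If $|Y_i|\le t_s/2$, then Lemma A.1(c) gives $G_{i,q}(\vartheta)\le C\vartheta e^{t_s^2/8}\le C\vartheta n/s$. Otherwise $|\varepsilon_i|>t_s/4$, and Lemma A.2 gives $G_{i,q}(\vartheta)\le C(1+|\varepsilon_i|^q)$. By the Cauchy–Schwarz inequality, this case contributes at most $C(s/n)^{1/32}$ to the expectation. Summing over $Z$ and $B$ proves (A.4).

Put $U_j=\sum_{i\notin A}G_{i,q}(2^jN/n)$. Jensen's inequality gives $G_{i,q}^2\le G_{i,2q}$, so independence and (A.4) yield $\mathsf EU_j^2\le C4^jN^2$. Split the range of $\theta$ dyadically and apply Lemma 3.2:

$$\mathsf E\sum_{i\notin A}\xi_i^q\le\mathsf EU_0+\sum_{j\ge1}(\mathsf EU_j^2)^{1/2}\,\mathsf P(n\theta>2^{j-1}N)^{1/2}\le CN.\qquad\square$$

A.1.5. *Proof of Theorem 3.1.* By Lemmas 3.1 and A.3, the variable $W=\max_k((\beta-Y)^*_k-t_k)_+$ satisfies $\mathsf EW^q\le C$. For $i\notin A$, take $b_i=|\beta_{0i}|$ and $\xi_i$ as in A.1.4. For $i\in A$, take

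$$b_i=\min\{|\beta_{0i}|,(|\beta_i-Y_i|-W)_+\},\qquad\xi_i=W+|\varepsilon_i|+\zeta_i.$$

The bound $|\beta-\beta_0|\le b+\xi$ follows from (A.2) and $|\beta_i-\beta_{0i}|\le|\beta_i-Y_i|+|\varepsilon_i|$. The moment bound follows from Lemmas 3.3 and A.2, together with $|A|\le N$.

Clearly $b^*\le\beta_0^*$, so it remains to check $b^*_k\le t_k$. If $k>s$, then $b_k^*\le\mu_0\le t_k$. If $k\le s$, every $i\notin A$ has $b_i\le t_s/4\le t_k$. By the definition of $W$, at most $k-1$ indices in $A$ have $b_i>t_k$. □

A.1.6. *Proof of Corollary 3.1.* Let $q=2/\alpha$. The entries of $\xi$ of rank above $N$ are at most $\|\xi\|_1/N$, and their sum is at most $\|\xi\|_1$. By (N1), they form a vector of norm at most $\Lambda(N)\|\xi\|_1/N$.

The entries of rank in $(N2^{-j-1},N2^{-j}]$ are at most $(2^{j+1}/N)^{1/q}\|\xi\|_q$. By (2.2), the indicator of these ranks has norm at most $2^{1-j\alpha}\Lambda(N)$. Summing over $j\ge0$ gives

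$$\|\xi\|\le C\Lambda(N)\big(N^{-1}\|\xi\|_1+N^{-1/q}\|\xi\|_q\big).$$

The bracket does not depend on the norm, and its expectation is at most $C$. Since $\|b\|\le\|\rho\|$, it suffices to prove

$$\Lambda(N)\le C(1+\|\rho\|/t_s). \tag{A.5}$$

This is trivial for $N=1$. If $N=|A|$, it follows from $\rho_k\ge t_s/4$ for $k\le|A|$. Otherwise $2\le N\le2s(s/n)^{1/32}$, and $\rho_k\ge\mu_0$ for $k\le s$. Then (2.2) gives $\Lambda(N)\le4(s/n)^{\alpha/32}\|\rho\|/\mu_0\le C\|\rho\|/t_s$. □

**A.2. Proofs of Section 4.** The lower bounds follow the classical idea of hiding signals just below their detection level [7, 8, 20]. For permutation priors under $\ell_q$ loss, see also [11]. Here all scales must be handled together, and the loss is not additive. We denote a random mean vector by $\beta'$. In the lower bounds, $\mathsf P$ and $\mathsf E$ include its randomness.

A.2.1. *Proof of Theorem 4.1.* We prove the bound with $1-8\eta$ in place of $1-\eta$, for $\eta<1/8$. Choose in turn:

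- $x>1$ with $2\bar\Phi(x-1)\le\eta$;
- an integer $h$ with $2h^{-\alpha}\le\eta$;
- $0<\tau\le\min\{\eta,1/h\}$ with $\eta^{-2}e^{1+x^2/(2\eta)}\tau^\eta\le1/h$.

Set $\delta=\eta\tau/x$, $l=\lfloor\tau n\rfloor$ and $a=(1-\eta)\rho$. By (N1), $\|\rho\|_1\le\delta n$. Hence $a_k\le\eta/x$ for $k>l$.

*The prior.* Let $J_1,\dots,J_l$ be independent and uniform on $\{1,\dots,n\}$, and put $J_k=k$ for $k>l$. With independent uniform signs $\sigma_i$, define

$$\beta'_i=\sigma_i\max\{a_k:J_k=i\},\qquad\max\varnothing=0.$$

Distinct positions use distinct ranks, so $(\beta')^*\le\rho$. Let $\hat\beta$ be a nonrandomized estimator with finite Bayes risk $\mathcal R$.

The event $E_k=\{J_j\ne J_k\text{ for all }j<k\}$ has probability at least $1-l/n\ge1-\eta$. On it, $\sigma_{J_k}\beta'_{J_k}=a_k$. The positions $J_k$ for which $E_k$ occurs are distinct. Take $w$ for the vector $a$ from (N2). For any events $F_k\subset E_k$,

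$$\|\hat\beta-\beta'\|\ge\sum_kw_ka_k\mathbb I_{F_k}-\sum_kw_k\mathbb I_{F_k}\sigma_{J_k}\hat\beta_{J_k}. \tag{A.6}$$

We choose $F_k$ of probability at least $1-3\eta$ so that the second sum has small expectation.

*Ranks $k>l$.* Take $F_k=E_k\cap\{|Y_k|\le x\}$. Since $a_k\le1$, its probability is at least $1-2\eta$. On $F_k$, we have $|\mathsf E[\sigma_k|Y,J]|=\tanh(a_k|Y_k|)\le\eta$. These ranks therefore contribute at most $\eta\,\mathsf E\sum_kw_k|\hat\beta_k|\le\eta\,\mathsf E\|\hat\beta\|$.

*Ranks $k\le l$.* Let $\mathcal F_k$ be generated by the signs and the $J_j$ with $j\ne k$. Let $\beta^{(k)}$ be the vector constructed without rank $k$. If $J_k=i$, then $\beta'$ is obtained by adding $\sigma_id_i$ to coordinate $i$ of $\beta^{(k)}$, where $d_i=(a_k-|\beta_i^{(k)}|)_+\le a_k$. Put

$$L_i=\exp\{\sigma_id_i(Y_i-\beta_i^{(k)})-d_i^2/2\},\qquad\bar L=n^{-1}\sum_iL_i.$$

Then $\mathsf P(J_k=i|Y,\mathcal F_k)=L_i/(n\bar L)$. Given $\mathcal F_k$, the variable $\bar L$ is the density of $Y$ relative to $\mathcal N(\beta^{(k)},I_n)$. Hence $\mathsf P(\bar L<\eta)\le\eta$. The event

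$$F_k=E_k\cap\{\sigma_{J_k}\varepsilon_{J_k}\le x\}\cap\{\bar L\ge\eta\}$$

thus has probability at least $1-3\eta$. On it,

$$\frac{L_{J_k}}{n\bar L}\le\frac{e^{a_k^2/2+xa_k}}{n\eta}\le\frac{e^{x^2/(2\eta)}}{n\eta}\Big(\frac{en}k\Big)^{1-\eta}=:c_k.$$

Here we used $xa_k\le\eta a_k^2/2+x^2/(2\eta)$ and $a_k\le(1-\eta)t_k$.

Define the $l\times n$ matrix $Q_{ki}=\mathsf P(J_k=i,F_k|Y)$. Conditioning first on $(Y,\mathcal F_k)$ shows that $Q_{ki}\le c_k$. The row sums of $Q$ are at most one. Its column sums are at most

$$\sum_{k\le l}c_k\le\eta^{-2}e^{1+x^2/(2\eta)}\tau^\eta\le1/h.$$

Stacking $h$ copies of $Q$ gives a matrix with $hl\le n$ rows to which (N1) applies. Thus $\|D_h(Q|\hat\beta|)\|\le\|\hat\beta\|$, and (2.2) yields $\|Q|\hat\beta|\|\le\eta\|\hat\beta\|$. Consequently,

$$\mathsf E\sum_{k\le l}w_k\mathbb I_{F_k}|\hat\beta_{J_k}|=\mathsf E\langle w,Q|\hat\beta|\rangle\le\eta\,\mathsf E\|\hat\beta\|.$$

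Finally, $\mathsf E\|\hat\beta\|\le\mathcal R+\|\rho\|$. Taking expectations in (A.6) gives

$$\mathcal R\ge(1-3\eta)(1-\eta)\|\rho\|-2\eta(\mathcal R+\|\rho\|),$$

and so $\mathcal R\ge(1-8\eta)\|\rho\|$. □

A.2.2. *Proof of Theorem 4.3.*

*Upper bound.* Let $S$ be the support of $\beta_0$. By Lemma 3.3, $U=p^{-1}\sum_{i\notin S}|\beta_i|$ satisfies $\mathsf EU\le C$. Put

$$(z_i,z_i')=\begin{cases}(|\beta_i-Y_i|,\,|\varepsilon_i|),&i\in S,\\(|\varepsilon_i|,\,\zeta_i),&i\notin S.\end{cases}$$

Then $|\beta-\beta_0|\le z+z'$. By Lemma 3.1, $z$ satisfies the assumption of Lemma A.3 with $l=n$. By Lemma A.2 and $\zeta_i\le|\beta_i|$,

$$\mathsf E\#\{i:z_i'>1+x\}\le e^{-x^2/2}\Big(p+\sum_{i\notin S}\mathsf P(\zeta_i>1)\Big)\le Cpe^{-x^2/2}.$$

So $z'$ satisfies it with $l=p$. Let $W,W'$ be the resulting variables, and put $V=W+W'+U$.

For $k\le p$, we have $T_k(\beta-\beta_0)\le T_k(v)+k(W+W')$. For $k>p$, we have $T_k(\beta-\beta_0)\le\|\beta-\beta_0\|_1\le T_p(\beta-\beta_0)+pU$. By (N1), simultaneously for all symmetric norms,

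$$\|\beta-\beta_0\|\le\|v+V\mathbf 1_p\|\le(1+V/t_p)\|v\|,\qquad\mathsf EV\le C. \tag{A.7}$$

Since $t_p\to\infty$, it remains to prove the lower bound on the minimax risk.

*Lower bound.* Fix $\eta\in(0,1/6)$. Draw the $\beta'_i$ independently from the law with mass $(1-2\eta)p/n$ at $(1-\eta)t_p$, additional mass $\eta2^{-j}p/n$ at each integer $j\ge1$, and the rest at zero. The event $E=\{\beta'\in l_0[p;n]\}$ has probability tending to one. For large $n$, the mass at zero exceeds $1/2$.

Consider an atom $\mu>0$ of mass $\omega$ and any estimator $\hat\beta$. Given $Y$, the events $\{|\hat\beta_i-\beta_i'|\ge\mu/2\}$ are independent. Each has probability at least $\min\{\mathsf P(\beta_i'=0|Y_i),\mathsf P(\beta'_i=\mu|Y_i)\}$. The number $N_\mu$ of them that occur therefore stochastically dominates a binomial variable with mean

$$\nu_\mu=n\int\min\{\phi(y)/2,\ \omega\phi(y-\mu)\}\,dy.$$

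The two curves cross at a single point $y_0$, so $\nu_\mu=n\bar\Phi(y_0)/2+n\omega\bar\Phi(\mu-y_0)$. Consequently,

$$\nu_\mu\ge\min\{n\bar\Phi(x)/2,\ n\omega\bar\Phi(x')\}\qquad\text{whenever }x+x'\ge\mu. \tag{A.8}$$

Fix $k\le p$ and note that $v_k\le t_p+2u_k$. All limits below are uniform in $k$ and $\hat\beta$.

Suppose first that $u_k\le\eta t_p$. Take $\mu=(1-\eta)t_p$, $x=(1-\eta/2)t_p$ and $x'=-\eta t_p/2$. Then (A.8) gives $\nu_\mu\ge(1-2\eta-o(1))p$. By Chebyshev's inequality, $N_\mu\ge(1-3\eta)p$ with probability tending to one.

Suppose next that $u_k>\eta t_p$. Take $\mu=\lfloor(1-\eta)v_k\rfloor$, $x=(1-\eta)t_k$ and $x'=(1-\eta)u_k$. Since $\mu\le(2+1/\eta)u_k$, (A.8) gives

$$\frac{\nu_\mu}k\ge\min\Big\{\tfrac12e^{t_k^2/2-1}\bar\Phi((1-\eta)t_k),\ \ \eta2^{-(2+1/\eta)u_k}e^{u_k^2/2-1}\bar\Phi((1-\eta)u_k)\Big\}\to\infty.$$

Hence $N_\mu\ge k$ with probability tending to one.

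In both cases, $T_k(\hat\beta-\beta')\ge\min\{k,N_\mu\}\mu/2\ge(\frac12-3\eta)kv_k$ with probability tending to one. For $j\le k$, we have $v_j\le v_k+2\sqrt{2\log(k/j)}$. Thus $T_k(v)\le k(v_k+2\sqrt2)=(1+o(1))kv_k$, and

$$\mathsf E\big[T_k(\hat\beta-\beta')\mathbb I_E\big]\ge\big(\tfrac12-3\eta-o(1)\big)T_k(v).$$

Take $w$ for $v$ from (N2), and set $w_k=0$ for $k>p$. Summation by parts gives $\|z\|\ge\sum_{k\le p}(w_k-w_{k+1})T_k(z)$ for every $z$, with equality at $z=v$. Therefore

$$\sup_{\beta_0\in l_0[p;n]}\mathsf E_{\beta_0}\|\hat\beta-\beta_0\|\ge\mathsf E\big[\|\hat\beta-\beta'\|\mathbb I_E\big]\ge\big(\tfrac12-3\eta-o(1)\big)\|v\|,$$

uniformly in the norm. Let $\eta\to0$ and combine with (A.7). □

A.2.3. *Proof of Theorem 4.4.* Soft thresholding at $t_1/2$ has supremum norm error at most

$$t_1/2+(\|\varepsilon\|_\infty-t_1)_++\max_{i:\beta_{0i}\ne0}|\varepsilon_i|.$$

Hence $R^{(\infty)}\le t_1/2+u_1+C=(\frac12+o(1))t_1$. Theorem 3.1 gives $R^{(2)}\le C\sqrt p\,t_1$.

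Choose $\eta\in(0,1/2)$ with $a/2<1-2\eta$. Let $\beta'$ have one nonzero entry, equal to $\mu=(1-\eta)t_1$, at a uniform position $J$. Put $\mathcal L=\{i:|\hat\beta_i|\ge\eta t_1\}$. For large $n$, the $\ell_\infty$ bound in the theorem forces $J\in\mathcal L$. The $\ell_2$ bound forces $|\mathcal L|\le C'p$, where $C'$ depends on $M$ and $\eta$.

Compare with the law under which the mean is zero and $J$ is independent of $(Y,\hat\beta)$. The likelihood ratio is $e^{\mu^2/2+\mu\varepsilon_J}$, which is at most $(en)^{1-\eta}$ when $\varepsilon_J\le\eta t_1/2$. Thus

$$\mathsf P(J\in\mathcal L,\ |\mathcal L|\le C'p)\le\bar\Phi(\eta t_1/2)+(en)^{1-\eta}C'p/n\to0.\qquad\square$$

**A.3. Proof of Theorem 5.1.** Choose positive $\delta_n\to0$ such that $S=\{i:|\beta_{0i}|>\delta_n\}$ has size $o(n)$. Define

$$F(\theta)=\prod_{i\notin S}\frac{\tilde m_\theta(Y_i)}{\phi(Y_i)}\prod_{i\in S}e^{\lambda_1|Y_i|}\tilde m_\theta(Y_i).$$

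Let $M_-$ and $M_+$ be the integrals of $F$ against the beta prior over $(0,\theta_\star]$ and $(\theta_\star,1)$. Then $\widetilde\Pi(\theta>\theta_\star|Y)=M_+/(M_-+M_+)$.

*The integral $M_-$.* On $(0,\theta_\star]$ we have $\tilde m_\theta=m_\theta$. Lemma A.1(a) and (c) give $\mathsf EM_-\le e^{Cn\delta_n^2}C^{|S|}=e^{o(n)}$. Restrict the integral to $[\theta_0,2\theta_0]$, with $\theta_0=(|S|+1)/n$. Lemma A.1(a) and (b), with the prior mass bound from A.1.3, give $M_-\ge e^{-Cn\theta_0}(c\theta_0)^{|S|}=e^{-o(n)}$. Hence $\log M_-=o_P(n)$.

*The integrand of $M_+$.* The map $\theta\mapsto\log\tilde m_\theta(y)$ extends continuously to $[\theta_\star,1]$ and lies between $\log(\theta_\star g(y))$ and $0$. So the uniform law of large numbers applies to $\log(\tilde m_\theta/\phi)(\varepsilon_i)$. On this range of $\theta$, the function $\log\tilde m_\theta$ is $\lambda_1$-Lipschitz in $y$. For $i\notin S$, replacing $\varepsilon_i$ by $Y_i$ therefore changes a summand by at most $\delta_n(\lambda_1+|\varepsilon_i|+\delta_n)$. It follows that

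$$\sup_{\theta_\star<\theta<1}\Big|\sum_{i\notin S}\log\frac{\tilde m_\theta(Y_i)}{\phi(Y_i)}+n\,\mathrm{KL}(\theta)\Big|=o_P(n).$$

Next, $e^{\lambda_1|y|}\tilde m_\theta(y)\le Ce^{\Delta(\theta)|y|}$ for $\theta\in(\theta_\star,1)$. On each compact subinterval, the reverse inequality holds with another constant. Also $\sum_{i\in S}|Y_i|=\|\beta_0\|_1+o_P(n)$. Thus

$$\log F(\theta)\le\Delta(\theta)\|\beta_0\|_1-n\,\mathrm{KL}(\theta)+o_P(n) \tag{A.9}$$

uniformly on $(\theta_\star,1)$, with equality uniformly on compact subintervals.

*Proof of (i).* For some $\eta\in(0,1)$ and all large $n$, we have $\Delta(\theta)\|\beta_0\|_1\le(1-\eta)nI(\theta)$. Since $\mathrm{KL}\ge0$, (A.9) gives

$$M_+\le e^{o_P(n)}\int_{\theta_\star}^1\kappa n(1-\theta)^{\eta\kappa n-1}\,d\theta=e^{o_P(n)}(1-\theta_\star)^{\eta\kappa n}.$$

Hence $\widetilde\Pi(\theta>\theta_\star|Y)\to0$ in probability. The same holds for $\Pi$ by Lemma 3.2, because $N\le s=o(n)$. The two posteriors coincide conditionally on $\theta\le\theta_\star$, which proves (i).

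*Proof of (ii).* By the definition of $c_\star$ and continuity, there are $\eta>0$ and a nondegenerate compact interval in $(\theta_\star,1)$ on which $\Delta(\theta)\|\beta_0\|_1-nI(\theta)\ge\eta n$ for all large $n$. Equality in (A.9) gives $M_+\ge e^{\eta n-o_P(n)}$. Hence $\widetilde\Pi(\theta>\theta_\star|Y)\to1$ in probability.

With probability tending to one, at least $n/2$ indices $i\notin S$ have $|Y_i|\le1$. For each of them and every $\theta>\theta_\star$,

$$\widetilde\Pi(|\beta_i|>1\,|\,Y,\theta)\ge\theta_\star\int_{|u|>1}\psi_{\lambda_1}(u)\phi(Y_i-u)\,du\ge c.$$

These events are conditionally independent, and each implies $|\beta_i-\beta_{0i}|>1-\delta_n$. Chebyshev's inequality completes the proof. □
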